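\documentclass[twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{rem}{\sc Remark}
\newenvironment{remark}{\begin{rem}}{\hspace*{\fill}$\Diamond$\end{rem}}

\newcommand{\eps}{\varepsilon}

\title{Monotone Approximation of the\\ Two-Part MDL Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An MDL algorithm replaces its two-part code for the data by ever shorter
ones. Adriaans and Vit\'anyi proved that the goodness of fit improves if the
new code undercuts the best code of the old model by $10\log N$ bits, where
$N$ is the literal length of the data. This condition cannot be checked
effectively. We show that
(i) the exact margin is $3\log N+O(1)$;
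(ii) there is a verifiable condition that is sufficient and, up to a
logarithmic term, necessary for an algorithm never to lose fit;
(iii) for a datum of $n$ bits, an algorithm can improve the fit at
\emph{every} change of model and still end within $g+O(\log n)$ bits of the
best code with model complexity $k$, and for $\log n\ll k\ll n$ and $g\le k$
a model cost of $n(1-g/k)+o(n)$ bits is necessary and sufficient for this;
and (iv) if $k$ is a fixed fraction of $n$, then every algorithm that finds
the optimal code within model cost $k$ oscillates in fit, on some datum,
$\Omega(n/\log n)$ times by $\Omega(n)$ bits.

{\em Index Terms}---
minimum description length, model selection, monotone approximation,
randomness deficiency, Kolmogorov complexity, structure functions,
lower bounds
\end{abstract}

\section{Introduction}
A search for the minimum description length (MDL) model is usually stopped
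before it is finished, and the user keeps whatever model it held at that
moment. One would like to be sure that waiting longer cannot make this model
worse. We determine when such a guarantee can be given and what it costs.
The nature of the cost can be seen in a library.

Suppose that every so often a better classification of books is published.
One librarian adopts each new scheme outright. Her shelf marks stay short,
but a reader whose subject happened to fill one shelf of the old scheme may
now find it scattered over the building. A second librarian uses a new scheme
only to subdivide the shelves he already has. No reader loses by this, but
the shelf marks grow with each revision, until they are almost long enough to
name single books. An MDL algorithm faces the same choice.

\subsection{Code Length Versus Goodness of Fit}
A two-part code consists of a program for a model and the index of the data
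in that model. The fit of the model is measured by the randomness deficiency,
the number of bits by which this index can still be compressed. Vereshchagin
and Vit\'anyi \cite{VV04} proved that, among the models of bounded Kolmogorov
complexity, one with the shortest two-part code has almost the best fit.

Adriaans and Vit\'anyi \cite{AV09} studied the models met on the way to that
optimum. Their main result \cite[Theorem 3]{AV09}, which extends and corrects
\cite[Lemma V.2]{VV04}, concerns data of literal length $N$. If a later code
is at least $10\log N$ bits shorter than the code that an earlier model would
have \emph{with its shortest program}, then the deficiency has dropped by at
least $5\log N$. They also construct one algorithm, with a deliberately weak
compressor, that loses fit in one step \cite[Theorem 4]{AV09}.

\subsection{Learning Without Setbacks}
An algorithm does not know the shortest program for its model, so it cannot
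test this hypothesis. The example, in turn, says nothing about better
algorithms. Thus it was left open whether an algorithm can approach the
optimum without ever losing fit.

We know of no later improvement of these two theorems. The surrounding theory
is surveyed in \cite{VS16}. Li, Mao, Teng, and Yang \cite{LMTY26} study
approximate MDL in sequential prediction, and there is work on making learners
monotone as the sample grows \cite{VML19}. In our problem the data are fixed
and only the computation time grows.

\subsection{Results}
Theorem~\ref{theo.margin} lowers the margin $10\log N$ to $3\log N+O(1)$ and
adds a converse. Theorem~\ref{theo.tight} shows that this margin is exact up
to the additive constant. Theorem~\ref{theo.verify} replaces the noncomputable
hypothesis by a verifiable one, and shows that every algorithm that never
loses fit satisfies it up to $O(\log N)$. Theorems~\ref{theo.margin} and
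\ref{theo.verify} hold for samples of any size.

The main results, Theorems~\ref{theo.upper} and \ref{theo.lower}, concern a
single datum of $n$ bits. Theorem~\ref{theo.upper} gives an algorithm for
which the conclusion of \cite[Theorem 3]{AV09} holds at every change of
model, with no hypothesis on the run. More generally, suppose we want to end
within $g$ bits of the best code with model complexity $k$, and accept losses
of fit of up to $r$ bits. If $g+r$ exceeds $k$ by a logarithmic term, then
$k$-bit models suffice. Below that threshold the model cost required is
\begin{equation}\label{eq.F}
F(k,g,r)=n-r-g\,\frac{n-2r}{k-r},
\end{equation}
whenever this exceeds $k$. Theorem~\ref{theo.upper} attains this cost and
Theorem~\ref{theo.lower} shows that no algorithm does better. The two bounds
differ by $4g$, apart from logarithmic terms in the arguments and the value.
We do not close that gap; for $\log n\ll k-r$ and $k\ll n$ the bounds agree
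up to $o(n)$ (Corollary~\ref{cor.price}). For instance, to compete with
models of $\log^2 n$ bits, to precision $O(\log n)$ and without loss of fit,
one needs models of $n-o(n)$ bits.

Finally, Theorem~\ref{theo.osc} extends \cite[Theorem 4]{AV09} from one
algorithm to all algorithms that come close to the optimum of their model
class, and from one loss of fit to many.

\section{Data and Model}\label{sect.dm}
We use the setting of \cite{AV09}. Logarithms are binary, and $K$ is prefix
complexity. The facts about $K$ that we need are listed in the Appendix.

\begin{definition}
A {\em data sample} is a set $D\subseteq\{0,1\}^n$ of $d$ strings, where
$0<d<2^n$. A {\em model} $M$ for $D$, written $M\sqsupset D$, is a subset of
$\{0,1\}^n$ that contains $D$ and is tagged with the number $d$. If it has $m$
strings, then we put
\[
\ell(M)=\left\lceil\log\binom md\right\rceil,\qquad
N=\left\lceil\log\binom{2^n}d\right\rceil .
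\]
The {\em randomness deficiency} and the {\em two-part code length} are
\begin{align*}
\delta(D\mid M)&=\ell(M)-K(D\mid M),\\
\Lambda(M)&=K(M)+\ell(M).
\end{align*}
Their minima over $M\sqsupset D$ with $K(M)\le k$ are $\beta_D(k)$ and
$\lambda_D(k)$, respectively.
\end{definition}

Each of $D$ and $M$ determines $n$ and $d$. Since $n\le N$ and
$\min\{d,2^n-d\}\le N$, we have $K(n,d)=O(\log N)$. If $d=1$, then we write
$x$ for $\{x\}$ and drop the tag. In that case $N=n$, and Kraft's inequality
gives
\begin{equation}\label{eq.kraft}
\Bigl|\,\bigcup\{M:\Lambda(M)\le w\}\Bigr|\le\sum_M 2^{w-K(M)}\le 2^w .
\end{equation}

\subsection{MDL Algorithms}
\begin{definition}
An {\em MDL algorithm} is a deterministic algorithm that, given $D$ and a
{\em budget} $\alpha$, emits a possibly empty sequence of {\em explanations}
$(p_1,M_1),(p_2,M_2),\ldots$ Here $p_t$ is a program of at most $\alpha$ bits
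that prints $M_t\sqsupset D$, and the code lengths $L_t=|p_t|+\ell(M_t)$
strictly decrease. The algorithm need not halt after its last explanation.
\end{definition}

\begin{remark}[Whole Bits]
Because $\ell$ is rounded up, a run has at most $\alpha+N+1$ explanations. The
proof in \cite{AV09} relies on such a bound too, and rounding is needed for
it. Indeed, let $n=8q$ and $x=y0^{4q}$. Let $S_t$ consist of
$\{0,1\}^{4q}0^{4q}$ and the first $2^{2q}-t$ strings ending in 1. With
unrounded lengths an algorithm could emit all $S_t$, $0\le t<2^{2q}$, using
programs of one common length, and then $\{0,1\}^{5q}0^{3q}$. Take $(y,t)$
incompressible. Up to $O(\log n)$, we have $\Lambda(S_t)=6q$ and a last code
of length $5q$, while the deficiency rises from $0$ to $q$.
\end{remark}

\subsection{Setback and Near-Optimality}
\begin{definition}
Fix $n$, $d$, and all inputs of an MDL algorithm other than $D$. Let $k,g,r$
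be nonnegative integers. The algorithm has {\em setback at most $r$} if
\[
\delta(D\mid M_{t'})\le\delta(D\mid M_t)+r
\]
for every $D$ and all $t\le t'$. It is {\em monotone} if this holds with
$r=0$. It is {\em $(k,g)$-optimal} if, for every $D$ with
$\lambda_D(k)<\infty$, it emits a code of length at most $\lambda_D(k)+g$.
\end{definition}

Algorithm Optimal MDL of \cite{AV09} runs all programs of at most $\alpha$
bits and emits every improvement it finds. It is $(\alpha,0)$-optimal.

From Section~\ref{sect.verify} on, an algorithm may also receive
$k,g,r\le N$ as inputs. The constants in $O(\cdot)$ are then absolute, and the
statements hold for all $n$ beyond a threshold that depends on the algorithm.
In this way the description of the algorithm is absorbed in $\log n$.

\section{How Much Shorter Must the Code Be?}\label{sect.margin}
Up to logarithmic terms, $\Lambda(M)-K(D)$ exceeds the deficiency by
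$K(M\mid D)$; see \cite{GTV01} and \cite[Remark III.1]{VV04}. We first do this
accounting with constant precision for the models of a run.

\begin{lemma}\label{lem.account}
Let $A$ be an MDL algorithm and $H=H(n,d)$ a computable positive integer
function. If $\alpha\le H$, then every model $M$ emitted by $A(D,\alpha)$
satisfies
\begin{align*}
-O(1)&\le\Lambda(M)-K(D)-\delta(D\mid M)\\
&\le 2\log H+\log(H+N)+O(1),
\end{align*}
with constants depending only on $A$ and $H$. The first inequality holds for
every $M\sqsupset D$. Each further input of $A$ in $[0,N]$ adds $\log N$ to
the upper bound.
\end{lemma}

\begin{proof}
The quantity in question is $K(M)+K(D\mid M)-K(D)$, which is at least $-O(1)$.
Let $M=M_t$. The number $K(M)\le H$ fits in a field of $\log H+O(1)$ bits,
whose length is computable from $M$. With \eqref{eq.soi} this gives
\begin{align*}
&K(M)+K(D\mid M)\\
&\quad\le K(M)+K(D\mid M,K(M))+\log H+O(1)\\
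&\quad= K(M,D)+\log H+O(1).
\end{align*}
We obtain $M$ from $D$ by supplying $\alpha\le H$, the index $t\le H+N+1$, and
any further inputs, in fields whose lengths are computable from $D$. Without
further inputs this yields
$K(M,D)\le K(D)+\log H+\log(H+N)+O(1)$, and each further input costs
$\log N+O(1)$ bits.
\end{proof}

\begin{theorem}\label{theo.margin}
For every MDL algorithm $A$ there is a constant $c$ as follows. If
$\alpha\le 2N$, then for any two explanations of $A(D,\alpha)$ the differences
\[
\delta(D\mid M_{t'})-\delta(D\mid M_t)\quad\mbox{and}\quad
\Lambda(M_{t'})-\Lambda(M_t)
\]
are within $3\log N+c$ of each other. In particular, if
\[
L_{t'}\le L_t-(|p_t|-K(M_t))-h,
\]
then $\delta(D\mid M_{t'})\le\delta(D\mid M_t)-h+3\log N+c$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.account} with $H=2N$ to both models and subtract. The
displayed hypothesis implies $\Lambda(M_{t'})\le L_{t'}\le\Lambda(M_t)-h$.
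\end{proof}

\begin{remark}
With $h=10\log N$ the gain in fit is $7\log N-c$, against $5\log N$ in
\cite{AV09}. The proof given there assumes $\alpha\le n+O(\log n)$, which our
range includes for large $n$. Larger budgets are covered by the lemma. For
example, if $d\le 2^{n-1}$, then $N\ge d(n-\log d)\ge d$, so
$dn\le N+N\log N$. All $\alpha\le 2dn$ are then covered with margin
$3\log N+O(\log\log N)$.
\end{remark}

The three logarithms pay for the budget, the position in the run, and the
number $K(M)$. All three can be needed at once. To show this we hide
information in a superfluous element of the model, as in \cite{VV04}, and use
a theorem of Bauwens and Shen.

\begin{theorem}\label{theo.tight}
There are an MDL algorithm $A$ and a constant $c$ as follows. For every large
multiple $n$ of $10$ there are $x\in\{0,1\}^n$, $\alpha\le n$, and $t<t'$ such
that the run $A(x,\alpha)$ satisfies
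\[
L_{t'}\le L_t-(|p_t|-K(M_t))-3\log n+c
\]
and yet $\delta(x\mid M_{t'})>\delta(x\mid M_t)$.
\end{theorem}

\begin{proof}
Let $n=10q$ and $b=\lfloor\log q\rfloor$. By \eqref{eq.bs} there is
$y\in\{0,1\}^q$ with $K(K(y)\mid y)=b+O(1)$. Let $z$ be the number
$K(y)\le 2q$ written in $b+2$ bits, and let $x=yz0\ldots0$. A shortest program
for $y$ also yields $z$, so $K(x)\le K(y)+O(1)$. For numbers $u,v<2^b$, written
in $b$ bits each, define
\[
S_{u,v}=\{yz'0\ldots0:|z'|=b+2\}\cup\{yuv1\ldots1\}.
\]
Then $\ell(S_{u,v})=b+3$, and $S_{u,v}$ and $(y,u,v)$ are computable from each
other. Choose $u,v$ with $K(u,v\mid y,z)\ge 2b$. By \eqref{eq.soi},
\begin{equation}\label{eq.S}
\Lambda(S_{u,v})\ge K(y)+3b-O(1).
\end{equation}
The number $K(z\mid y)$ is within a constant of $b$, which is computable from
$y$. So the conditional form of \eqref{eq.soi} gives
\[
3b-O(1)\le K(z,u,v\mid y)\le 2b+K(z\mid y,u,v)+O(1).
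\]
Hence $K(x\mid S_{u,v})\ge b-O(1)$, and $\delta(x\mid S_{u,v})\le c_0$ for a
constant $c_0$.

Let $W$ consist of the $2^h$ strings that agree with $x$ outside the last $h$
positions. Its first element is $x$, so $\delta(x\mid W)\ge h-c_1$ with $c_1$
independent of $h$. Fix a constant $h>c_0+c_1$. Then $W$ fits worse than
$S_{u,v}$, and $\Lambda(W)\le K(y)+O(1)$.

The algorithm acts on every input of the shape $yz0\ldots0$ with a budget
$\alpha=8q+u$, $0\le u<2^b$, and $q$ large. On other inputs it emits nothing.
For $j=0,\ldots,2^b-1$ it emits $S_{u,j}$, with a literal program padded to
$7q-j$ bits. Then it runs all programs of at most $3q$ bits, and emits $W$
whenever it finds a program for $W$ that is shorter than those found before.
The code lengths strictly decrease. On our $x$ and $u$ the run contains
$S_{u,v}$ and ends with code length $\Lambda(W)$. Now apply \eqref{eq.S}.
\end{proof}

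\section{Can a Better Model Be Recognized?}\label{sect.verify}
The hypothesis of Theorem~\ref{theo.margin} still asks for a lower bound on
$K(M_t)$. Consider instead
\[
\chi(M,M')=K(M'\mid M)+\ell(M')-\ell(M).
\]
An upper bound on $\chi$ can be verified, by exhibiting a program that turns
$M$ into $M'$. It is immediate that such a bound protects the fit. The point
of the next theorem is that an algorithm has no other way to protect it.

Fix $n$, $d$, and the inputs other than $D$. Call $M'$ a {\em successor} of
$M$ if, on some $D$, the algorithm has $M_t=M$ and $M_{t'}=M'$ with $t\le t'$.

\begin{theorem}\label{theo.verify}
(i) For all models $M,M'\sqsupset D$,
\[
\delta(D\mid M')\le\delta(D\mid M)+\chi(M,M')+O(1).
\]

(ii) Let an MDL algorithm with budget $\alpha\le 2N$ have setback at most $r$.
Then, for every $M$ and $s$, the number of successors $M'$ of $M$ with
$\ell(M')=s$ is at most
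\begin{equation}\label{eq.branch}
2^{\ell(M)-s+r+O(\log N)} .
\end{equation}
Every successor $M'$ of $M$ satisfies $\chi(M,M')\le r+O(\log N)$.
\end{theorem}

\begin{proof}
(i) This is $K(D\mid M)\le K(M'\mid M)+K(D\mid M')+O(1)$.

(ii) Let $b(M,s)\le 2^\alpha$ be the number in question. We may assume that it
is not always zero. Let $\rho$ be the maximum of
$\lfloor\log b(M,s)\rfloor+s-\ell(M)$ over the pairs with $b(M,s)\ge1$. Then
$|\rho|\le 3N$.

Given $\rho$ and the parameters, run the algorithm on all samples in parallel.
Stop at the first pair $(M,s)$ for which $j=\rho+\ell(M)-s$ is nonnegative and
$2^j$ successors $M'$ with $\ell(M')=s$ have appeared. Such a pair exists by
the choice of $\rho$, and the search shows that $K(M)=O(\log N)$. One of these
$2^j$ successors has $K(M')\ge j$, and therefore
\[
\Lambda(M')-\Lambda(M)\ge\rho-O(\log N).
\]
Apply Lemma~\ref{lem.account} to a run in which $M'$ follows $M$. The
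deficiency rises by at least $\rho-O(\log N)$, so $\rho\le r+O(\log N)$. Since
$\rho$ is the maximum, \eqref{eq.branch} holds for all pairs. Finally, given
any $M$, a successor is described by the parameters, $s$, and its index in the
order of appearance.
\end{proof}

\begin{remark}
The necessity in (ii) comes from the requirement that the algorithm work on
all samples. In a single run the fit may well improve although $\chi$ is
large. Inequality \eqref{eq.branch} says that a monotone algorithm has about
as many choices for a later model as it would have if it only subdivided the
present one.
\end{remark}

\section{Every Next Model Can Be Better}\label{sect.upper}
From now on $d=1$. Put $\nu=\lceil\log(n+1)\rceil$ and $\eps=c\nu$, where $c$
is a sufficiently large absolute integer constant.

\begin{remark}[The Easy Range]\label{rem.easy}
Run Algorithm Optimal MDL with budget $k$. Emit its first explanation, and
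after that only those that save more than $g$ bits over the last one emitted.
This is $(k,g)$-optimal. For $t<t'$ we have
$\Lambda(M_{t'})<L_t-g\le\Lambda(M_t)+k-g$. By Lemma~\ref{lem.account} the
setback is at most $r$ as soon as $g+r\ge k+\eps$.
\end{remark}

For $g+r\le k$ we construct new models. Cutting an enumerated set into pieces
of equal size, and giving a short index to a model of a rare kind, are
standard devices \cite{VV04,VS16}. In addition we must keep the number of
successors small. For this we use the insertion rule of digital search trees
with buckets \cite{FR92}.

A {\em table} has one bin of capacity $b$ for every binary string. Items
arrive one by one, each with a key of $w$ bits. An item with key $u$ goes to
the bin of the shortest prefix of $u00\ldots$ whose bin is not yet full.

\begin{lemma}\label{lem.table}
(i) If a table holds $I$ items, then at most $1+2I/b$ bins are nonempty.
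(ii) If $I_u$ items have key $u$, then they lie in at most $w+1+I_u/b$ bins.
\end{lemma}

\begin{proof}
(i) Every nonempty bin other than the root is one of the two children of a
full bin. (ii) The key $u$ has $w$ proper prefixes. The bins
$u,u0,u00,\ldots$ receive only items with key $u$, and are filled in order.
\end{proof}

\begin{theorem}\label{theo.upper}
There is an MDL algorithm as follows. Let $g\ge1$, $0\le r\le n/2$,
$g+r\le k\le n$, and, with $F$ as in \eqref{eq.F},
\[
\alpha\ge\max\{k,\;F(k+\eps,g,r)+g\}+\eps .
\]
Then the algorithm is $(k,g+\eps)$-optimal. For every $x\in\{0,1\}^n$ and all
$t<t'$, either $M_{t'}=M_t$ or
\begin{equation}\label{eq.gain}
\delta(x\mid M_{t'})\le\delta(x\mid M_t)+r-5\log n .
\end{equation}
In particular, for $r=0$ every change of model improves the fit by at least
$5\log n$.
\end{theorem}

\begin{proof}
Let $e=c_0\nu$, where the integer constant $c_0\ge2$ is chosen at the end. Put
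\[
\Delta=k-r+2e,\qquad v_i=n-ig\quad(0\le i\le n/g).
\]
The algorithm processes all $n$-bit strings together, and uses $x$ only in
Step 5. At every moment each string has a {\em level} and occupies a
{\em cell}. A cell is a set of strings that is fixed when it is created, even
if some of them leave it later. A cell of {\em rank} $s$ has at most $2^s$
strings. The cells are grouped in {\em blocks}, and the cells of a block have
the same rank.

\smallskip\noindent{\bf Algorithm Monotone MDL $(x,\alpha,k,g,r)$}

\smallskip\noindent{\bf Step 1.}
Initially all strings have level 0 and occupy the cell $\{0,1\}^n$ of rank
$n$, which forms a block by itself. Dovetail all programs of at most $k$ bits.
Number those that print a subset of $\{0,1\}^n$ by $\tau=0,1,\ldots$ in order
of halting, so that $\tau<2^k$. Suppose program number $\tau$, say $p$, prints
$S$. For each $i\ge1$ with $|p|+\ell(S)\le v_i$, in increasing order,
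{\em promote} to level $i$ all strings of $S$ that now have level $i-1$. One
promotion consists of Steps 2--4.

\smallskip\noindent{\bf Step 2.}
Take the promoted strings in lexicographic order. A string that occupies a
cell $C$ of rank $s$ {\em leaves} $C$ if it is among the first
$\lfloor2^{s-e}\rfloor$ strings ever promoted to level $i$ while occupying
$C$. Otherwise it {\em stays}.

\smallskip\noindent{\bf Step 3.}
For a string that leaves a cell $C$ of rank $s$, let
\begin{equation}\label{eq.rank}
s'=\min\bigl\{\max\{0,v_i-k\},\ \max\{r,s-\Delta\}\bigr\}.
\end{equation}
Insert the string in a table labeled $(i,s',\lfloor\tau/2^r\rfloor)$, whose
bins have capacity $2^{s'+r}$. Its key is the serial number of the block of
$C$. Each nonempty bin of this table is a block of rank $s'$. There are never
more than $1+n2^n$ blocks, so keys of $2n$ bits suffice.

\smallskip\noindent{\bf Step 4.}
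In each block, cut the strings that entered it during this promotion into new
cells of the block's rank $s'$. These have $2^{s'}$ strings each, except
possibly one smaller cell. The strings now occupy these cells.

\smallskip\noindent{\bf Step 5.}
At the start, and after each promotion of $x$, emit the model of the cell
occupied by $x$. Models and their programs are defined next.

\smallskip
{\em Models.} The initial cell is its own model. Any other cell $C$ has rank
$s<n$. One of the lexicographic intervals $[\min C,1^n]$ and $[0^n,\max C]$
has at least $2^{n-1}$ elements. Enlarge $C$ inside that interval, by a fixed
rule, to exactly $2^s$ strings. This is the model of $C$. Its least or its
greatest element lies in $C$. Cells created by promotions to the same level
are disjoint. So $C$ and its block can be found from the model, the
parameters, that level, and one more bit.

{\em Programs.} By \eqref{eq.kraft}, at most $2^{v_i}$ strings ever reach level
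$i$. A block is fed by at most $2^r$ promotions and holds at most $2^r$ cells
of full size. Hence
\begin{equation}\label{eq.cells}
\mbox{a block has at most $2^{r+1}$ cells.}
\end{equation}
For given $i$ and $s$ there are at most $2^{k-r}$ tables. By
Lemma~\ref{lem.table}(i), the number of cells of rank $s$ created at level $i$
is at most
\[
2^{r+1}\bigl(2^{k-r}+2^{v_i-s-r+1}\bigr)=2^{k+1}+2^{v_i-s+2}.
\]
If $s>0$ and there is such a cell, then $k\le v_i-s$ by \eqref{eq.rank}, so
the number is at most $2^{v_i-s+3}$. For $s=0$ this last bound holds because
the cells are disjoint.

Next, suppose that some string stays in a cell $C$ of rank $s$ on promotion to
level $i$. Then more than $2^{s-e}$ strings were promoted to level $i$ while
occupying $C$. So there are at most $2^{v_i+e-s}$ such cells.

Altogether, at most $2^{v_i+e+1-s}$ cells of rank $s$ are ever occupied by
strings of level $i$, and they can be enumerated. The program in Step 5
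consists of a header that gives $n,k,g,r,e,i,s$, followed by the index of the
cell in $v_i+e+1-s$ bits. The header is given a length $\eta_0=O(\nu)$ that
depends only on $n$. Thus the code emitted at level $i$ has length exactly
$v_i+e+1+\eta_0$, which strictly decreases with $i$. The last level $i$ of $x$
satisfies $v_i-g<\lambda_x(k)$. This proves $(k,g+\eps)$-optimality, provided
$\eps\ge e+1+\eta_0$.

{\em Budget.} We claim that the cell occupied by a string of level $i$ has a
rank $s$ with
\[
s\ge\min\{v_i-k,r\},\qquad s\ge\sigma_i:=n-r-g-i\Delta .
\]
Both bounds hold initially, and they persist when a string stays. For a string
that leaves they follow from \eqref{eq.rank} by induction, because
$v_i-k-\sigma_i=(i-1)(\Delta-g)+2e\ge0$ for $i\ge1$. Therefore, either
$v_i-s\le k$, or both
\[
v_i-s\le n-r-ig,\qquad v_i-s\le r+g+i(\Delta-g).
\]
Average the last two inequalities with weights $1-g/\Delta$ and $g/\Delta$.
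The terms in $i$ cancel, and we get $v_i-s\le F(k+2e,g,r)+g$. The program has
$v_i-s+e+1+\eta_0$ bits, and $F$ is nondecreasing in its first argument. So
the budget suffices, provided also $\eps\ge2e$.

{\em Fit.} If $x$ does not leave its cell between two emissions, then the two
models are equal. Otherwise, let $x$ occupy the cells $C_0,\ldots,C_j$ in
succession, with $j\ge1$, ranks $s_0,\ldots,s_j$, and blocks $B_0,\ldots,B_j$.
Let $M$ and $M'$ be the models of $C_0$ and $C_j$. We show that
\begin{equation}\label{eq.fit}
\delta(x\mid M')\le\delta(x\mid M)+r-e+O(\nu).
\end{equation}
The constant here does not depend on $c_0$, since for large $n$ the parameter
$e\le n$ is written in $\nu$ bits.

{\bf Case 1, $s_j\le r$:} Given $M$ and $O(\nu)$ bits, we can enumerate the at
most $2^{s_0-e}$ strings that leave $C_0$ at the same level as $x$. Hence
$\delta(x\mid M)\ge e-O(\nu)$, while $\delta(x\mid M')\le s_j\le r$.

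{\bf Case 2, $s_j>r$:} Going backward through \eqref{eq.rank}, we find that
$s_h\le s_{h-1}-\Delta$ for $h=j,\ldots,1$. Consider a block $B$ of rank $s$,
and a level $i$ for which \eqref{eq.rank} gives $s'\le s-\Delta$. By
\eqref{eq.cells}, at most $2^{r+1+s-e}$ strings leave cells of $B$ on
promotion to level $i$. They all have the same key. By
Lemma~\ref{lem.table}(ii) they enter at most
\[
2^{k-r}(2n+1)+2^{s-s'-e+1}\le2^{s-s'-e+2}
\]
blocks, where we used $k-r\le s-s'-2e$ and $2n+1\le2^e$. So, given $B_{h-1}$,
we can describe $B_h$ by its level in $\nu$ bits, which determines $s_h$, and
an index of $s_{h-1}-s_h-e+2$ bits. Given $B_j$, another $r+1$ bits describe
$C_j$. Since $e\ge\nu+2$,
\begin{align*}
K(M'\mid M)&\le s_0-s_j+r-j(e-\nu-2)+O(\nu)\\
&\le s_0-s_j+r-e+O(\nu).
\end{align*}
Now \eqref{eq.fit} follows from Theorem~\ref{theo.verify}(i).

Finally, choose $c_0$ so large that \eqref{eq.fit} implies \eqref{eq.gain},
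and then $c$ so large that $\eps\ge\max\{2e,e+1+\eta_0\}$.
\end{proof}

\begin{remark}
By the first inequality of Lemma~\ref{lem.account} and by \eqref{eq.vv}, the
last model has deficiency at most $\beta_x(k-O(\log n))+g+O(\log n)$. So the
algorithm also comes close to the best fit. Like Algorithm Optimal MDL, it has
no bound on its running time.
\end{remark}

\section{Monotone Fit Requires Complex Models}\label{sect.lower}
We play against an arbitrary algorithm, in the manner of the game arguments of
\cite{MMSV10}. We present simple sets one at a time, and near-optimality forces
the algorithm to answer each of them before it sees the next.

\subsection{Forcing the Algorithm to Respond}\label{sect.rounds}
Let $\eta=c_1\nu$ for a large absolute integer constant $c_1\ge2$. In
particular, $\eta$ is at least the term $O(\log N)$ in \eqref{eq.branch}. We
take $\eps\ge4\eta$. Let $A$ be $(k,g)$-optimal with budget $\alpha\le n$ and
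$k\ge\eta$. Put
\[
\gamma=g+2\eta+1,\qquad w_i=n-i\gamma .
\]
Starting from $X_0=\{0,1\}^n$, and as long as $w_i\ge k$, round $i$ produces a
set $X_i\subseteq X_{i-1}$ of $2^{w_i}$ strings.

The {\em response} to a string $y$ in round $i$ is the first explanation of
$A$ on $y$ with code length less than $w_{i-1}$. A string is {\em covered} if
it lies in the model of a response collected earlier in this round. The round
repeats the following $2^{k-\eta}$ times: choose a {\em portion} $P$ of
$2^{w_i+2\eta-k}$ uncovered strings of $X_{i-1}$, wait for the responses to all
of them, and collect these.

The portions are chosen by one of two rules, relative to a linear order on
$X_{i-1}$. A {\em dense} portion consists of the first uncovered strings. A
{\em sparse} portion takes every $2^{g+k}$th uncovered string until it has the
required size. If $P$ is sparse and $Z$ is an interval of the order, then
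\begin{equation}\label{eq.sparse}
|P\cap Z|\le1+|Z|\,2^{-g-k}.
\end{equation}
Each of the two theorems below uses one fixed computable choice of rules and
orders.

\begin{lemma}\label{lem.round}
Round $i$ terminates, its portions are disjoint, and strings in different
portions have different response models. In the union of the portions one can
effectively find a set $X_i$ of $2^{w_i}$ strings whose responses $(p,M)$ have
common values $|p|=a_i$ and $\ell(M)=s_i$. These satisfy
\begin{equation}\label{eq.round}
w_i\le a_i+s_i<w_{i-1},\qquad k-2\eta\le a_i\le\alpha .
\end{equation}
On a string of $X_i$, the responses of rounds $1,\ldots,i$ are distinct
explanations and are emitted in this order.
\end{lemma}

\begin{proof}
By \eqref{eq.kraft}, at most $2^{w_{i-1}-1}$ strings are covered. So at least
$2^{w_{i-1}-1}=2^{g+k}|P|$ strings of $X_{i-1}$ are uncovered, and either rule
can be applied.

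Suppose that all earlier waits have ended. Then the next portion $P$ is
computed by simulating the construction. This needs its serial number in
$k-\eta$ bits, and $O(\nu)$ bits for $A$, the numerical parameters including
$\eta$, and $i$. The constant does not depend on $c_1$, so $K(P)\le k$ if $c_1$
is large. Every $y\in P$ therefore satisfies
\[
\lambda_y(k)+g\le k+\ell(P)+g=w_{i-1}-1,
\]
and $A$ does respond to it.

Strings in earlier portions are covered, so the portions are disjoint. The
response model of a string in $P$ contains that string, which was uncovered,
so it differs from the response models of earlier portions.

The portions contain $2^{w_i+\eta}$ strings in all, and the pair
$(|p|,\ell(M))$ takes at most $n^2\le2^\eta$ values. This gives $X_i$. It is
contained in at most $2^{a_i}$ models of at most $2^{s_i}$ strings each, so
$a_i+s_i\ge w_i$. It meets at least $2^{k-2\eta}$ portions, so
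$a_i\ge k-2\eta$. The remaining inequalities hold by definition. The last
assertion follows from $a_i+s_i<w_{i-1}\le a_{i-1}+s_{i-1}$.
\end{proof}

\subsection{The Price of a Small Setback}
\begin{theorem}\label{theo.lower}
Let $0\le r\le n/2$ and $r+\eps<k\le n$. If an MDL algorithm with budget
$\alpha$ is $(k,g)$-optimal and has setback at most $r$, then
\[
\max\{\alpha,k\}\ge F(k-\eps,g+\eps,r)-3(g+\eps).
\]
\end{theorem}

\begin{proof}
Since $F\le n$, we may assume that $\alpha\le n$. Use sparse portions in all
rounds, with the lexicographic order in round 1. For $i\ge2$, partition
$X_{i-1}$ into {\em fibers} according to the response model of round $i-1$,
and order it so that the fibers are intervals. There are at most
$2^{a_{i-1}}$ fibers.

Let $Z$ be the fiber of a model $M$. Strings of $Z\cap X_i$ that lie in
different portions yield different successors $M'$ of $M$ with
$\ell(M')=s_i$. By \eqref{eq.branch}, the set $Z\cap X_i$ meets at most
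$2^{s_{i-1}-s_i+r+\eta}$ portions. Apply \eqref{eq.sparse} and sum over the
fibers:
\[
2^{w_i}\le2^{s_{i-1}-s_i+r+\eta}\bigl(2^{a_{i-1}}+2^{w_{i-1}-g-k}\bigr).
\]
Bound the sum in parentheses by twice its larger term. If that is the first
term, then $a_{i-1}+s_{i-1}\le w_i+2\gamma-1$ gives $s_i\le r+\eta+2\gamma$.
Otherwise we get $s_i\le s_{i-1}+r-k+3\eta+2$. With $\Delta=k-r-4\eta>0$, this
shows that
\[
s_i\le\max\{r+\eta+2\gamma,\;s_{i-1}-\Delta\}.
\]
By \eqref{eq.round}, $s_1\le n-k+2\eta\le n-r-\Delta$. By induction,
\[
s_i\le\max\{r+\eta+2\gamma,\;n-r-i\Delta\}.
\]

Let $I=1+\lfloor(n-2r)/\Delta\rfloor$, so that $n-r-I\Delta<r$. If $w_I\ge k$,
then round $I$ is played, and
\[
\alpha\ge a_I\ge w_I-s_I\ge w_I-r-\eta-2\gamma .
\]
If $w_I<k$, then $k$ exceeds the right-hand side. In both cases
\[
\max\{\alpha,k\}\ge n-r-\gamma\,\frac{n-2r}{\Delta}-3\gamma-\eta .
\]
It remains to note that $\gamma\le g+\eps$, that $\Delta\ge k-\eps-r$, and that
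$3\gamma+\eta\le3(g+\eps)$.
\end{proof}

\begin{coro}\label{cor.price}
Let $k,g,r$ depend on $n$, with $k=o(n)$, $(k-r)/\log n\to\infty$, and
$\eps<g\le k-r$. Then a budget of
\[
n\left(1-\frac g{k-r}\right)\pm o(n)
\]
is necessary and sufficient for an MDL algorithm to be $(k,g)$-optimal with
setback at most $r$.
\end{coro}

\begin{proof}
Apply Theorem~\ref{theo.upper}, with $g-\eps$ in place of $g$, and
Theorem~\ref{theo.lower}.
\end{proof}

\subsection{With Simple Models the Fit Oscillates}
Now suppose that the algorithm stays in, or close to, the model class whose
optimum it seeks.

\begin{theorem}\label{theo.osc}
Let an MDL algorithm with budget $\alpha$ be $(k,g)$-optimal, where
$k\le\alpha\le n$. Let $J\ge1$ be an integer such that
\[
Q=\min\{k,n-k\}-2(\alpha-k)-8J(g+\eps)>0 .
\]
Then there are $x\in\{0,1\}^n$ and $t_1<\cdots<t_{2J}$ such that
\[
\delta(x\mid M_{t_j})\ge\delta(x\mid M_{t_i})+Q
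\]
for all odd $i$ and all even $j$.
\end{theorem}

\begin{proof}
Put $\mu=\min\{k,n-k\}$, $h=\alpha-k$, and $E=2J\gamma$. Since $Q>0$, we have
$k\ge\eta$ and $w_{2J}=n-E\ge k$. Play $2J$ rounds with the lexicographic
order, using dense portions in odd rounds and sparse portions in even rounds.

Call a portion {\em crowded} if its strings have more than $2^{h+E+3\eta}$
different response models. A round has at most $2^\alpha$ response models, and
each belongs to one portion. So it has at most $2^{k-E-3\eta}$ crowded
portions, and these contain at most $2^{n-E-\eta}$ strings. As
$2J\le n\le2^{\eta-1}$, at least half of the strings of $X_{2J}$ lie in no
crowded portion of any round.

A {\em row} consists of the $2^{n-k}$ strings with a given prefix of $k$ bits.
Take the first row that contains at least $2^{n-k-E-1}$ of the strings just
found, and let $Y$ be the set of those in this row. The set $Y$ and the
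responses to its elements are computable from $O(\nu)$ bits.

{\bf Odd rounds:} The portions lie in disjoint lexicographic intervals, and
each has at least $2^{n-k-E+2\eta}$ strings. So the row meets at most
$2+2^{E-2\eta}\le2^E$ of them. Hence the strings of $Y$ have at most
$2^{h+2E+3\eta}$ response models in this round, each of complexity at most
$h+2E+O(\nu)$. By \eqref{eq.round}, $s_i\le n-k+2\eta$. So each of these models
satisfies
\[
\Lambda(M)\le n-k+h+2E+O(\nu).
\]

{\bf Even rounds:} By \eqref{eq.sparse}, one model is the response to at most
$1+2^{n-2k}\le2^{n-k-\mu+1}$ strings of the row. Consider the strings of $Y$
that have, in some even round, a response model of complexity less than
$\mu-E-\eta-2$. Their number is at most
\[
J\,2^{\mu-E-\eta-2}\,2^{n-k-\mu+1}<2^{n-k-E-1}\le|Y| .
\]
Choose $x\in Y$ outside this set. By \eqref{eq.round},
$s_j\ge w_j-\alpha\ge n-k-h-E$. So each response model of $x$ in an even round
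satisfies
\[
\Lambda(M)\ge n-k+\mu-h-2E-O(\nu).
\]

Let $t_i$ be the index of the response to $x$ in round $i$. By
Lemma~\ref{lem.account}, the deficiencies in even rounds exceed those in odd
rounds by at least $\mu-2h-8J\gamma-O(\nu)$. This is at least $Q$ if the
constant in $\eps$ is large enough.
\end{proof}

\begin{remark}[Sharpness]
For Algorithm Optimal MDL with $\alpha=k=\lfloor n/2\rfloor$ we obtain
$\Omega(n/\log n)$ oscillations of at least $n/4$ bits each. For $J=1$, and
with $g$ and $\alpha-k$ logarithmic, the forced setback is
$\min\{k,n-k\}-O(\log n)$. This is best possible. Remark~\ref{rem.easy} gives
setback $k+\eps$, and for $k>n/2$ Theorem~\ref{theo.upper} with $g=1$ and
$r=n-k$ gives setback $n-k$. For $g\ge\log n$ the order $n/g$ of the number of
oscillations cannot be increased either, since the algorithm of
Remark~\ref{rem.easy} emits only $O(n/g)$ explanations.
\end{remark}

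\begin{remark}[Aiming at Fit Directly]
Suppose that an MDL algorithm with budget $\alpha\le n$ promises only that its
last model $M$ has $\delta(x\mid M)\le\beta_x(k)+g$. Simulate it, search for
programs of at most $\alpha$ bits for its current model, and emit every
explanation that beats the earlier ones. The models of the new algorithm are
models of the old one, in their original order. By Lemma~\ref{lem.account} it
reaches a code length of at most
\begin{align*}
\Lambda(M)&\le K(x)+\beta_x(k)+g+O(\log n)\\
&\le\lambda_x(k)+g+O(\log n).
\end{align*}
So Theorems~\ref{theo.lower} and \ref{theo.osc} apply under this promise as
well, with $g+O(\log n)$ in place of $g$.
\end{remark}

\appendix
\subsection{Appendix: Preliminaries}
See \cite{LV08} for background. The reference prefix machine simulates any
given prefix machine after reading a fixed prefix. So an explicit
self-delimiting description becomes a program at a fixed additive cost. There
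are fewer than $2^j$ programs shorter than $j$, and by Kraft's inequality at
most $2^j$ halting programs of length at most $j$. Symmetry of information
states that
\begin{equation}\label{eq.soi}
K(a,b)=K(a)+K(b\mid a,K(a))+O(1).
\end{equation}
Its conditional form is
\[
K(a,b\mid y)=K(a\mid y)+K(b\mid a,K(a\mid y),y)+O(1).
\]
Bauwens and Shen \cite[Theorem 2]{BS14}, sharpening a result of G\'acs, proved
that for every $q$ there is $y\in\{0,1\}^q$ with
\begin{equation}\label{eq.bs}
K(K(y)\mid y)=\log q+O(1).
\end{equation}

\subsection{Appendix: Structure Functions}
For $x\in\{0,1\}^n$ and $k\le n$, Vereshchagin and Vit\'anyi
\cite[Theorem IV.8]{VV04} proved that
\begin{equation}\label{eq.vv}
\lambda_x(k)-K(x)\le\beta_x(k-O(\log n))+O(\log n).
\end{equation}
We use this only in the remark after Theorem~\ref{theo.upper}.

\end{document}
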